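# Tight Bounds on the Number of Integer Variables in Two-Stage Stochastic Staffing with Cyclic Shifts or Breaks

Claude

*Autonomous unpublished manuscript*

We study how many integer variables are needed to express the expected adjustment cost in two-stage staffing with $T$ periods and $S$ demand scenarios. Kim and Mehrotra (2015) showed that none is needed beyond the staffing levels when every adjustment shift is an unbroken interval. We determine the worst-case number in two neighboring models. For shifts of one length $L$ on a cyclic horizon, with $L\ge30$ and $T\ge4L$, it is exactly $S$ until $S$ reaches a constant multiple of $LT$. For arbitrarily many scenarios it is $(\log_2e+o(1))LT$ as $L$ and $T/L$ grow, and a mixed-integer linear formulation of polynomial size attains this value. If shifts span at most 12 periods of a linear horizon and may contain a one-period break, it is $\Theta(ST)$ for up to exponentially many scenarios. The lower bounds apply to mixed-integer convex formulations of any size that are exact at every integer staffing vector in a box. The extremal instances use exponentially large staffing levels, which is unavoidable.

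## 1. Introduction

Staffing levels are usually fixed before demand is known and corrected later by adding or canceling whole shifts. A direct stochastic programming model therefore has integer variables for every shift in every scenario. Kim and Mehrotra (2015) showed that all of these can be relaxed in their integrated staffing and scheduling model (iStaff), once certain mixed-integer rounding inequalities are added. In their nurse staffing instances this lowers the number of integer variables from more than 1.3 million to 3,913, a count that does not depend on the number of scenarios.

Their proof requires each adjustment pattern to consist of consecutive periods. Two common features of shift work violate this requirement. Shifts in a repeating schedule may run past the end of the week, and shifts may contain a meal break. One might hope that other inequalities, additional continuous variables, or a few integer variables shared among the scenarios would recover the result. In this paper, we determine how far this is possible.

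**Contributions of this paper.** We count the integer variables that a formulation of the expected recourse function uses in addition to the staffing levels. Table 1 summarizes the results.

**Table 1** Worst-case number of auxiliary integer variables ($c>0$ is an absolute constant)

| Adjustment patterns | Range | Number | Source |
|---|---|---|---|
| Intervals, linear horizon | all $S$ | $0$ | Kim and Mehrotra (2015) |
| Length $L$, cyclic horizon | $S\le cLT$; $L\ge30$, $T\ge4L$ | exactly $S$ | Theorems 1, 3 |
| Length $L$, cyclic horizon | $S\ge L^2T$; $L,\,T/L\to\infty$ | $(\log_2e+o(1))LT$ | Theorems 1, 2 |
| Span at most 12, at most one one-period break, linear horizon | $S\le2^{(1/8-o(1))T}$ | $\Theta(ST)$ | Theorem 4 |

For cyclic shifts, we give a polynomial-size formulation whose integer variables encode the staffing levels modulo $\operatorname{lcm}(1,\dots,L)$. We prove that even its leading constant cannot be improved. The lower bounds use the classical cyclic staffing matrix with equal shift costs. For 12-hour shifts in a cyclic 168-hour week, the worst-case number lies between 1,806 and 2,688.

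For shifts with breaks, we construct instances in which no reformulation reduces the number of second-stage integer variables by more than a constant factor. Any bound that is independent of $S$ must therefore be exponential in $T$.

**Organization of this paper.** Section 2 discusses earlier work. Section 3 defines the model and the formulations that we count. Section 4 treats cyclic shifts, and Section 5 treats breaks. Section 6 gives limitations and open questions.

## 2. Literature Review

### 2.1. Literature review of staffing formulations

The convexification of Kim and Mehrotra (2015) builds on Miller and Wolsey (2003). Bansal et al. (2018) find further second-stage structures for which all integrality can be relaxed.

For deterministic cyclic staffing, Bartholdi et al. (1980) show that fixing the total number of shifts leaves a totally unimodular problem. In a stochastic model this gives one integer variable per scenario. Gijswijt (2005) and Eisenbrand et al. (2008) study the corresponding integer hulls, and the splitting argument in our Theorem 1 adapts their approach. Hochbaum and Levin (2006) study the complexity of cyclic and multi-block shifts.

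### 2.2. Literature review of formulations with few integer variables

Cslovjecsek et al. (2024) and Eisenbrand and Rothvoss (2025) solve two-stage integer programs by guessing the first-stage vector modulo an integer $D$, after which the second stage can be convexified. Ligthart (2026) extends this periodic convexity to separable convex objectives. These results yield counts independent of $S$, but the general bounds are large: the bound of Eisenbrand and Rothvoss on $\log D$ is doubly exponential in the second-stage dimension. Jansen et al. (2023) give a conditional lower bound on the running time for two-stage programs. We borrow their idea of encoding a different prime in each scenario by repeated doubling.

Bader et al. (2018) study reformulations with few integer variables. Hildebrand et al. (2017) and Cevallos et al. (2018) prove lower bounds for linear formulations of limited size. Our lower bounds rest instead on the midpoint lemma of Lubin et al. (2022), which needs no size restriction. We also use the detecting matrices of Lindström (1965), a tool that Knop et al. (2020) applied to the complexity of integer programming. We know of no earlier work that determines how the number of integer variables for a fixed recourse matrix depends on the number of scenarios.

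## 3. Staffing Recourse Model

### 3.1. Model description and formulation

Let $\chi\in\mathbb Z^T$ be the first-stage staffing levels, $d\in\mathbb R_+^T$ the demand, and $w_j\in\{0,1\}^T$ the adjustment patterns. Adding and canceling pattern $j$ cost $q_j^+$ and $q_j^-$. A unit of overstaffing or understaffing costs $r^+$ or $r^-$. All costs are nonnegative. The iStaff recourse function is

$$
\begin{aligned}
Q(\chi,d)=\min\ &\sum_j(q_j^+y_j^++q_j^-y_j^-)+\sum_t(r^+u_t+r^-v_t)\\
\text{s.t. }&\sum_jw_j(y_j^+-y_j^-)-u+v=d-\chi,\\
&y_j^+,y_j^-\in\mathbb Z_+,\quad u,v\ge0.
\end{aligned}\tag{1}
$$

For a demand distribution with $S$ scenarios, put $\mathcal Q(\chi)=\mathbb E[Q(\chi,d)]$. Write $\mathcal B_U=\{0,\dots,U\}^T$, $\chi(R)=\sum_{t\in R}\chi_t$, and $(x)_+=\max\{x,0\}$. The indicator vectors of a set $R$ and of a period $t$ are $\mathbf 1_R$ and $\mathbf 1_t$.

A *formulation with $k$ auxiliary integer variables* is a convex set $K\subseteq\mathbb R^T\times\mathbb R\times\mathbb R^k$. Its value is

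$$
V(\chi)=\inf\{\theta:(\chi,\theta,z)\in K,\ z\in\mathbb Z^k\}.
$$

It has *error at most $\eta$* on $\mathcal B_U$ if $|V-\mathcal Q|\le\eta$ there, and it is *exact* if $V=\mathcal Q$ there. Projections of convex sets are convex, so this definition allows any number of continuous variables and constraints.

In these terms, Theorem 1 of Kim and Mehrotra (2015) gives the following. If every $w_j$ has consecutive ones, then $\mathcal Q$ has a linear formulation with $k=0$ that is exact on all of $\mathbb Z^T$.

### 3.2. A lower bound from midpoints

For $\chi,\chi'\in\mathcal B_U$ with even coordinates, define

$$
\operatorname{gap}(\chi,\chi')=\mathcal Q\Big(\frac{\chi+\chi'}2\Big)-\frac{\mathcal Q(\chi)+\mathcal Q(\chi')}2 .
$$

We use the midpoint lemma of Lubin et al. (2022) in the following form.

**Proposition 1.** *Suppose that $\mathcal B_U$ contains $n$ vectors with even coordinates whose pairwise gaps exceed $2\eta$. Then every formulation with error at most $\eta$ on $\mathcal B_U$ has $k\ge\log_2n$.*

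*Proof.* Choose $\epsilon>0$ so that all gaps exceed $2\eta+\epsilon$. For each of the $n$ vectors $\chi$, take $(\chi,\theta,z)\in K$ with $z$ integer and $\theta\le\mathcal Q(\chi)+\eta+\epsilon$. If $2^k<n$, two of the vectors $z$ agree modulo 2. The midpoint of the corresponding points lies in $K$ and is integer in $\chi$ and $z$. Their gap is then at most $2\eta+\epsilon$, a contradiction. $\square$

## 4. Cyclic Shifts

In the *cyclic model*, the periods are the residues modulo $T$, and shift $i$ covers $i,\dots,i+L-1$, where $2\le L<T$. Any subset of the start times may be available. Let $\kappa(T,L,S)$ be the least $k$ that suffices for an exact formulation, whatever the start times, the costs, the box, and the distribution with at most $S$ scenarios.

### 4.1. A formulation with few integer variables

Part (a) below combines the arguments of Bartholdi et al. (1980) and Kim and Mehrotra (2015). Part (b) removes the dependence on $S$.

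**Theorem 1.** *Let $M=\operatorname{lcm}(1,\dots,L)$. In the cyclic model, $\mathcal Q$ has mixed-integer linear formulations, exact on $\mathbb Z^T$, with*

*(a) $S$ auxiliary integer variables;*

*(b) $T(\lceil\log_2M\rceil+1)$ auxiliary integer variables and $O(SL^5T^2)$ variables and constraints in all.*

*Proof.* We may assume that every start time is available, because a shift with $q_i^+=Lr^-$ and $q_i^-=Lr^+$ never lowers the cost. Steps 1 to 3 concern one scenario and a fixed $\chi\in\mathbb Z^T$.

*Step 1: Difference form.* Put $y_i=y_i^+-y_i^-$ and $h=\sum_iy_i$. Write $y_i=\pi_i-\pi_{i-1}$, where $\pi$ is indexed by $\mathbb Z$ and $\pi_{i+T}=\pi_i+h$. The adjusted staffing in period $t$ is $\chi_t+\pi_t-\pi_{t-L}$. For integer $x$ and $\phi=d_t-\lfloor d_t\rfloor$, we have

$$
(d_t-x)_+=(1-\phi)(\lfloor d_t\rfloor-x)_++\phi(\lfloor d_t\rfloor+1-x)_+,
$$

and the analogous identity holds for $(x-d_t)_+$. Hence $Q(\chi,d)$ is the minimum, over integer $(\pi,h)$, of a function

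$$
\Phi(\pi)=\sum_{a=1}^{6T}c_a(\beta_a-\pi_{j_a}+\pi_{i_a})_+ .
$$

Here $c_a\ge0$ and $|j_a-i_a|\in\{1,L\}$. Each $\beta_a$ is an integer constant, possibly plus or minus one coordinate of $\chi$. Consider the linear program

$$
\min\Big\{\sum_ac_a\sigma_a^-:\ \pi_{j_a}-\pi_{i_a}-\beta_a=\sigma_a^+-\sigma_a^-,\ \ \sigma_a^\pm\ge0\ \ \forall a\Big\}\tag{2}
$$

in the variables $\pi_0,\dots,\pi_{T-1},h,\sigma$. When $h$ is fixed at an integer, its matrix is totally unimodular and its right-hand side is integer. Therefore

$$
\Phi(\pi)\ge Q(\chi,d)\quad\text{for every real }\pi\text{ with }h\in\mathbb Z.\tag{3}
$$

Requiring $h$ to be integer in each scenario proves (a).

*Step 2: Valid inequalities.* A *forward step* is a move from $i_a+nT$ to $j_a+nT$, where $n\in\mathbb Z$. We give it the label $(\beta,P,N)=(\beta_a,\sigma_a^+,\sigma_a^-)$. The reverse move is a *backward step*, with label $(-\beta_a,\sigma_a^-,\sigma_a^+)$. The label of a walk is the sum of the labels of its steps. By (2), a walk from $x$ to $x+mT$ satisfies

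$$
mh-\beta=P-N.\tag{4}
$$

Call this walk *short* if $0\le x<T$, $1\le m\le L$, and it stays in $[x-LT,x+LT]$. For each short walk, let $\rho\in\{0,\dots,m-1\}$ be the residue of $\beta$ modulo $m$, and add the inequality

$$
\rho P+(m-\rho)N\ge\rho(m-\rho).\tag{5}
$$

If $h$ is integer, (4) implies $P\ge m-\rho$ or $N\ge\rho$. Thus (5) is valid.

*Step 3: Sufficiency.* We show that every solution of (2) and (5) costs at least $Q(\chi,d)$. By (3), we may assume that $f=h-\lfloor h\rfloor>0$. We first find real numbers $\Delta_i$ with $\Delta_{i+T}=\Delta_i+f(1-f)$ such that

$$
\Delta_{i'}-\Delta_i\le(1-f)P+fN\quad\text{for every step }i\to i'\text{ with label }(\beta,P,N).\tag{6}
$$

This is a system of difference constraints in $\Delta_0,\dots,\Delta_{T-1}$. It is solvable if its sum over every simple directed cycle modulo $T$ is a true inequality. Such a cycle has at most $T$ steps. It therefore lifts to a walk from some $x\in\{0,\dots,T-1\}$ to $x+mT$ that either has $m\le0$ or is short. We must check

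$$
mf(1-f)\le(1-f)P+fN.\tag{7}
$$

This is clear if $m\le0$. Otherwise put $\rho=\beta-m\lfloor h\rfloor$. By (4), $P-N=mf-\rho$, so (7) is equivalent to $N\ge(1-f)\rho$. There are three cases.

- If $\rho\le0$, the inequality follows from $N\ge0$.
- If $\rho\ge m$, then $N\ge\rho-mf\ge(1-f)\rho$.
- If $0<\rho<m$, substituting $P=N+mf-\rho$ in (5) gives the inequality.

Hence $\Delta$ exists. Put $\pi^1=\pi+\Delta/f$ and $\pi^0=\pi-\Delta/(1-f)$. Their values of $h$ are $\lceil h\rceil$ and $\lfloor h\rfloor$. Write $x_a=\sigma_a^+-\sigma_a^-$ and $D_a=\Delta_{j_a}-\Delta_{i_a}$. The coefficient of $c_a$ in $f\Phi(\pi^1)+(1-f)\Phi(\pi^0)$ is

$$
\max\{0,\ -fx_a-D_a,\ -(1-f)x_a+D_a,\ -x_a\}.
$$

By (6), $-f\sigma_a^+-(1-f)\sigma_a^-\le D_a\le(1-f)\sigma_a^++f\sigma_a^-$, so this maximum is at most $\sigma_a^-$. Now (3) gives $\sum_ac_a\sigma_a^-\ge Q(\chi,d)$.

*Step 4: Polynomial size.* The inequalities (5) depend on $\chi$ only through its residues modulo $2,\dots,L$. Let $B=\lceil\log_2M\rceil$, and write

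$$
\chi_t=Mn_t+\sum_{l=0}^{B-1}2^lb_{tl},\qquad n_t\in\mathbb Z,\quad b_{tl}\in\{0,1\}.
$$

These are the only auxiliary integer variables, and all scenarios share them. For each $t$ and $m\le L$, introduce continuous variables $\zeta^l_{t,m,r}\in[0,1]$, where $0\le l\le B$ and $r$ is a residue modulo $m$. Impose

$$
\zeta^0_{t,m,0}=1,\qquad\zeta^{l+1}_{t,m,r}\ge\zeta^l_{t,m,r}-b_{tl},\qquad\zeta^{l+1}_{t,m,r+2^l}\ge\zeta^l_{t,m,r}+b_{tl}-1.
$$

These constraints force $\zeta^B_{t,m,r}=1$ for $r\equiv\chi_t\pmod m$, and they allow the value 0 for all other $r$.

We express (5) by shortest-path potentials, in the manner of Martin (1991). For each scenario and each triple $(x,m,\rho)$, introduce variables $\lambda(i,b)\in[0,m^2]$, where $|i-x|\le LT$ and $b$ is a residue modulo $m$. Require $\lambda(x,0)=0$ and $\lambda(x+mT,\rho)\ge\rho(m-\rho)$. For every $b$ and every step $i\to i'$ in this range, with label $(\beta,P,N)$, require

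$$
\lambda(i',b+\beta)-\lambda(i,b)\le\rho P+(m-\rho)N.\tag{8}
$$

Summing (8) along a walk gives (5). Conversely, if (5) holds, the shortest-path distances from $(x,0)$, truncated at $m^2$, are feasible potentials.

When $\beta$ involves $\chi_t$, we write one copy of (8) for each residue $r$. In that copy we replace $\chi_t$ by $r$ and add $m^2(1-\zeta^B_{t,m,r})$ to the right-hand side. The copy for the true residue is enforced, and the others can be switched off.

Each scenario has $O(L^2T)$ triples, and each triple has $O(L^3T)$ constraints. Bounding $\theta$ below by the expected objective of (2) proves (b). $\square$

### 4.2. Scenarios with a rounding recourse function

The lower bounds in this section use the following assumption.

**Assumption 1.** All $T$ start times are available, $q_i^+=q>0$ for all $i$, $r^+=0$, and $r^-\ge q$.

These conditions on the costs hold in the sixth setting of Kim and Mehrotra (2015, Section 5.2.3), where a 12-hour shift costs 18 and $r^-=50$.

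Call a set $R$ of $n$ periods *$m$-regular* if $n>m$, $\gcd(n,m)=1$, every shift contains at most $m$ elements of $R$, and every $m$ cyclically consecutive elements of $R$ lie in a common shift.

**Proposition 2.** *Under Assumption 1, let $R$ be $m$-regular with $n$ elements, and let $t_0\in R$. For every $U$ there is an integer $H\ge0$ such that, for all $\chi\in\mathcal B_U$ and $j\in\{0,\dots,m\}$,*

$$
Q(\chi,\ mH\mathbf 1_R+j\mathbf 1_{t_0})=q\Big(nH+\Big\lceil\frac{j-\chi(R)}m\Big\rceil\Big).\tag{9}
$$

*Proof.* The demand is integer, so we may take $v$ integer in (1). Summing the constraints over $R$ gives $m\sum_iy_i^++v(R)\ge mnH+j-\chi(R)$. The integer $\sum_iy_i^++v(R)$ is therefore at least $nH+\lceil(j-\chi(R))/m\rceil$. Since $r^-\ge q$, the right side of (9) is a lower bound.

For the upper bound, let $c_1,\dots,c_n\in\mathbb Z^R$ indicate the runs of $m$ consecutive elements. The differences $c_{i+1}-c_i$ generate all integer vectors with sum zero, because $\gcd(n,m)=1$. Hence the $c_i$ generate all integer vectors whose sum is divisible by $m$.

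Restrict $j\mathbf 1_{t_0}-\chi$ to $R$, and raise one coordinate by less than $m$ to make the sum divisible by $m$. Write the result as $\sum_iy_ic_i$ with $y$ integer. There are finitely many pairs $(\chi,j)$, so one $H$ makes every $y_i+H$ nonnegative. Add $y_i+H$ shifts containing run $i$. Since $\sum_ic_i=m\mathbf 1_R$, these shifts cover the demand at the cost stated in (9). $\square$

**Proposition 3.** *Let $\delta\in\{1,2\}$, $L>\delta$, and $m\ge2$. Let $n$ be coprime to $m$ and satisfy*

$$
\frac{T(m-1)}{L-\delta}<n<\frac{Tm}{L-1+\delta}.\tag{10}
$$

*Let $\tau_i$, $i\in\mathbb Z$, be integers with $\tau_{i+n}=\tau_i+T$ such that all numbers $\tau_i-iT/n$ lie in a closed interval of length $\delta$. Then their residues modulo $T$ form an $m$-regular set with $n$ elements. A suitable $n$ exists whenever $m$ is a prime power and*

$$
(2\delta-1)m\le L-2L^2/T.\tag{11}
$$

*Proof.* Put $\gamma=T/n$. By (10), $m\gamma>L-1+\delta$ and $(m-1)\gamma<L-\delta$. Subtraction gives $\gamma>2\delta-1\ge\delta$, so $\tau$ is strictly increasing. The same inequalities give $\tau_{i+m}-\tau_i\ge L$ and $\tau_{i+m-1}-\tau_i\le L-1$, which are the two conditions on shifts. Also $n>m-1$, and coprimality gives $n>m$.

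Under (11), the interval in (10) has length

$$
\frac{T\,(L-1+\delta-(2\delta-1)m)}{(L-\delta)(L-1+\delta)}>\frac{T(L-(2\delta-1)m)}{L^2}\ge2.
$$

It contains two consecutive integers, and one of them is coprime to the prime power $m$. $\square$

### 4.3. A matching lower bound for many scenarios

Call a prime power $m$ *usable* if some $n$ coprime to $m$ satisfies (10) with $\delta=1$.

**Theorem 2.** *Under Assumption 1, let $\mathcal M$ be a nonempty set of pairwise coprime usable prime powers with product $\Pi$, and let $U\ge2\Pi-2$. There is a distribution with at most $(T-1)\sum_{m\in\mathcal M}m$ scenarios for which every formulation that is exact on $\mathcal B_U$ has*

$$
k\ge(T-1)\sum_{m\in\mathcal M}\log_2(\lfloor m/2\rfloor+1).
$$

*Proof.* Fix $m\in\mathcal M$ and a corresponding $n$. Apply Proposition 3 with $\delta=1$ to $\tau_i=\lfloor iT/n\rfloor$. Apply it again after lowering $\tau_i$ by one for every $i$ divisible by $n$. This gives two $m$-regular sets whose indicators differ by $\mathbf 1_0-\mathbf 1_{-1}$.

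Rotations of regular sets are regular. Modulo the prime dividing $m$, the indicators of $m$-regular sets therefore span a space of dimension at least $T-1$. Choose $m$-regular sets $R_{m,1},\dots,R_{m,T-1}$ whose indicators are independent modulo this prime. Their matrix has a maximal minor that is invertible modulo $m$. Hence the sums $\xi(R_{m,i})$ can be given arbitrary residues modulo $m$ by a suitable $\xi\in\mathbb Z^T$.

For every $m$, $i$, and $j\in\{1,\dots,m\}$, take the scenario of Proposition 2 for $R_{m,i}$, with probability proportional to $j$. Consider

$$
F_m(x)=\sum_{j=1}^mj\Big\lceil\frac{j-x}m\Big\rceil,\qquad x\in\mathbb Z.
$$

The difference $F_m(x-1)-F_m(x)$ is the representative of $x$ modulo $m$ in $\{1,\dots,m\}$. It follows that

$$
F_m(x)=F_m(0)-\tfrac12(m+1)x+\tfrac12G_m(x),
$$

where $G_m$ has period $m$ and $G_m(x)=x(m-x)$ for $0\le x\le m$. By (9), there is an $\alpha>0$ such that, on $\mathcal B_U$,

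$$
\mathcal Q(\chi)=(\text{an affine function of }\chi)+\alpha\sum_{m,i}G_m(\chi(R_{m,i})).
$$

Take any array $a$ with entries $a_{m,i}\in\{0,\dots,\lfloor m/2\rfloor\}$. By the Chinese remainder theorem, some $\xi^a\in\{0,\dots,\Pi-1\}^T$ satisfies $\xi^a(R_{m,i})\equiv a_{m,i}\pmod m$ for all $m$ and $i$. Put $\chi^a=2\xi^a$. For two arrays $a$ and $b$, the numbers $2a_{m,i}$, $2b_{m,i}$, and $a_{m,i}+b_{m,i}$ all lie in $[0,m]$. Therefore

$$
\operatorname{gap}(\chi^a,\chi^b)=\alpha\sum_{m,i}(a_{m,i}-b_{m,i})^2.
$$

This is positive for $a\ne b$, and Proposition 1 completes the proof. $\square$

**Corollary 1.** *If $L\to\infty$, $T/L\to\infty$, and $S\ge L^2T$, then $\kappa(T,L,S)=(\log_2e+o(1))LT$.*

*Proof.* The prime number theorem gives $\ln\operatorname{lcm}(1,\dots,L)=(1+o(1))L$, so Theorem 1 gives the upper bound. For the lower bound, let $\mathcal M$ consist of the primes $p\le L-2L^2/T$. These are usable by Proposition 3, and $\sum_{p\in\mathcal M}(\log_2p-1)=(\log_2e+o(1))L$. $\square$

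**Remark 1.** Let $T=168$ and $L=12$. The moduli $5,7,8,9,11$ are usable, with $n=62,92,107,124,153$. Theorem 2 gives an instance with at most 6,680 scenarios that needs $\lceil167\log_21800\rceil=1{,}806$ auxiliary integer variables. Theorem 1 shows that $168\cdot16=2{,}688$ always suffice. The modulus 11 alone forces 432 variables with first-stage levels of at most 20, although the demands in that instance are larger.

### 4.4. One integer variable per scenario

Theorem 2 spends about $m$ scenarios to force about $\log_2m$ variables. To force one variable with every scenario, we need on the order of $n\log p$ subset sums of $n$ coordinates that can be controlled independently modulo $p$. We obtain them from the construction of Lindström (1965).

**Proposition 4.** *Let $p\ge5$, $\ell=\lfloor\log_2p\rfloor-1$, and $n\ge2^\ell$. There is a set $E\subseteq\{0,1\}^n$ with $|E|\ge n\ell/12$ that has the following property. For every $a\in\{0,1\}^E$, some $\xi\in\mathbb Z^n$ puts the fractional part of $e\cdot\xi/p$ in $[a_e/2,\ a_e/2+1/4)$ for all $e\in E$.*

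*Proof.* First take $2^\ell$ coordinates, indexed by the subsets $C$ of $\{1,\dots,\ell\}$. For each nonempty subset $A$ and each integer $0\le j<|A|/3$, choose a family $\mathcal F_{A,j}$ of $8^j$ subsets of $A$ of even size. This is possible because $8^j\le2^{|A|-1}$.

Let $e^{A,j}_C=1$ if $C\cap A\in\mathcal F_{A,j}$, and let it be 0 otherwise. Let $v^B_C=(-1)^{|C|}$ if $C\subseteq B$, and let it be 0 otherwise. Then $e^{A,j}\cdot v^A=8^j$. If $B\not\subseteq A$, toggling an element of $B\setminus A$ shows that $e^{A,j}\cdot v^B=0$.

We take $\xi=\sum_{B\ne\emptyset}x_Bv^B$ and choose the integers $x_A$ in order of increasing $|A|$. When $x_A$ is chosen, $e^{A,j}\cdot\xi$ equals $8^jx_A$ plus a number already fixed. For real $x_A$, condition $j$ holds on half-open intervals of length $p/(4\cdot8^j)$ that repeat with period $p/8^j$. Each interval for $j$ covers two periods for $j+1$, so it contains a full interval for $j+1$. The last of these nested intervals has length at least $p/2^{\ell+1}\ge1$ and thus contains an integer.

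This gives at least $\sum_A|A|/3=\ell2^\ell/6$ vectors. Repeat the construction on $\lfloor n/2^\ell\rfloor\ge n/2^{\ell+1}$ disjoint blocks of coordinates. $\square$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Under Assumption 1, let $L\ge30$, $T\ge4L$, and $1\le S\le\lceil cLT\rceil$. Then there are $U=2^{O(L)}$ and $S$ equally likely scenarios for which every formulation that is exact on $\mathcal B_U$ has $k\ge S$. Every formulation with error at most $q/20$ on $\mathcal B_U$ has $k\ge0.18S$.*

*Proof.* Every prime $p$ with $5\le p\le L/6$ satisfies (11) with $\delta=2$. Choose a corresponding $n$ in (10). Then $n>T(p-1)/L\ge p$ and $T/n>3$. By Proposition 3, the set

$$
R_{p,e}=\{\lfloor iT/n\rfloor+e_i:1\le i\le n\}
$$

is $p$-regular for every $e\in\{0,1\}^n$. If a vector has entry $\xi_i$ in period $\lfloor iT/n\rfloor+1$ for each $i$ and is zero elsewhere, its sum over $R_{p,e}$ is $e\cdot\xi$.

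For each $p$, let $e$ range over the set in Proposition 4. The number of pairs $(p,e)$ is at least

$$
\sum_{5\le p\le L/6}\frac{T(p-1)(\lfloor\log_2p\rfloor-1)}{12L}\ge cLT
$$

by Chebyshev's estimates. Select $S$ pairs, and denote their primes and sets by $p_s$ and $R_s$. Let $U$ be twice the product of the primes between 5 and $L/6$. For each selected pair, take the scenario of Proposition 2 with $j=0$. On $\mathcal B_U$,

$$
\mathcal Q(\chi)=\text{constant}-\frac qS\sum_{s=1}^S\Big\lfloor\frac{\chi(R_s)}{p_s}\Big\rfloor.
$$

Fix $a\in\{0,1\}^S$. Apply Proposition 4 for each prime, combine the resulting vectors by the Chinese remainder theorem, and multiply by 2. We obtain an even vector $\chi^a\in\mathcal B_U$ such that each $\chi^a(R_s)/p_s$ has integer part congruent to $a_s$ modulo 2 and fractional part below $1/2$.

At the midpoint of $\chi^a$ and $\chi^b$, the integer part in term $s$ equals the average of the two integer parts if $a_s=b_s$. Otherwise it is smaller than that average by $1/2$. Hence

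$$
\operatorname{gap}(\chi^a,\chi^b)=\frac q{2S}\,|\{s:a_s\ne b_s\}|.
$$

Proposition 1 gives $k\ge S$ for exact formulations. By the Gilbert–Varshamov bound, there are at least $2^{0.18S}$ vectors $a$ at pairwise Hamming distance at least $S/4$. Their gaps are at least $q/8>2(q/20)$, which gives the second claim. $\square$

Theorems 1 and 3, together with the monotonicity of $\kappa$ in $S$, give the following.

**Corollary 2.** *For $L\ge30$ and $T\ge4L$, we have $\kappa(T,L,S)=\Theta(\min\{S,LT\})$. Moreover, $\kappa(T,L,S)=S$ whenever $S\le cLT$.*

## 5. Shifts with a Break

We now return to a linear horizon. The *span* of a pattern is the number of periods from its first working period to its last, inclusive. A *break pattern* is an interval with one interior period removed.

**Theorem 4.** *Let $g\ge1$ and $T=16g+13$. There is a set of $20g+13$ patterns of span at most 12, of which $4g+2$ are break patterns and the rest are intervals, with the following property. Suppose that adding a pattern costs $q>0$ per working period and that $r^->q$. Let $S$ be at most the number of primes between $4^g$ and $2\cdot4^g$. Then there are $U=2^{O(ST)}$ and $S$ equally likely scenarios for which the least $k$ in a formulation exact on $\mathcal B_U$ satisfies*

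$$
gS\le k\le(4g+2)S.
$$

The cost assumptions include the base setting of Kim and Mehrotra (2015). The number of primes in the theorem is $2^{(1/8-o(1))T}$.

*Proof.* For the upper bound, keep the net number of shifts of each break pattern integer in each scenario. These variables translate $\chi$ by an integer vector, so the theorem of Kim and Mehrotra applies to the remaining patterns. We prove the lower bound in four steps.

*Step 1: Exact covers.* By the constraints of (1), its objective equals

$$
q\sum_t(d_t-\chi_t)+\sum_j(q_j^++q_j^-)y_j^-+\sum_t\big((r^++q)u_t+(r^--q)v_t\big).
$$

Hence

$$
Q(\chi,d)\ge q\sum_t(d_t-\chi_t),\tag{12}
$$

with equality exactly when $d-\chi$ is a nonnegative integer combination of patterns.

*Step 2: Patterns.* Regard the time points $0,\dots,T$ as nodes, and regard the interval of periods $a+1,\dots,b$ as an arc $a\to b$. A break pattern is then a pair of arcs that must carry equal flow, as in the homologous flow problem of Sahni (1974).

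Put $n=2g+1$. Name the nodes $8i,\dots,8i+7$, in order,

$$
E_i,\ A_i,\ B_i,\ Y_i,\ C_i,\ Z_i,\ F_i,\ G_i.
$$

The last node is $Z_n=T$. For $0\le i<n$, include the patterns in Table 2. Also include the intervals $A_0\to Z_0$, $A_n\to Z_n$, and $C_n\to Z_n$. There are $10n+3$ patterns, and the longest span is $Z_{i+1}-A_i=12$.

**Table 2** Patterns in stage $i$

| Type | Arcs |
|---|---|
| Eight intervals | $E_i\to A_i$, $E_i\to B_i$, $A_i\to A_{i+1}$, $A_i\to G_i$, $B_i\to F_i$, $B_i\to Y_{i+1}$, $C_i\to F_i$, $C_i\to G_i$ |
| First break pattern | $A_i\to B_i$ together with $Y_i\to Y_{i+1}$ |
| Second break pattern | $A_i\to C_i$ together with $Z_i\to Z_{i+1}$ |

We use only staffing vectors $\chi=x\mathbf 1_{8n+4}$, with $0\le x\le U$. Such a vector acts as a flow of $x$ on the arc $Y_n\to C_n$.

*Step 3: Scenarios.* Choose distinct primes $p_1,\dots,p_S$ between $4^g$ and $2\cdot4^g$, and put $U=2\prod_sp_s$. For one of these primes, write $p=\sum_{i=0}^{2g}2^{2g-i}\nu_i$ in binary. Let $e_i=1$ for $i\in\{2,4,\dots,2g\}$, and let $e_i=0$ otherwise.

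Give node $A_0$ the supply $(3n+1)U$. For $0\le i<n$, assign the supplies

$$
E_i:\ e_i,\qquad B_i:\ \nu_iU,\qquad F_i:\ -\nu_iU,\qquad G_i:\ -(1-\nu_i)U.
$$

All other nodes before $T$ have supply zero. Let $d_t$ be the total supply of the nodes before $t$, so that $d\ge0$. An integer combination of patterns equals $d-\chi$ exactly when outflow minus inflow equals supply at every node before $T$, counting the flow $x$ on $Y_n\to C_n$.

Let $\mathcal D=\{\sum_{l=0}^{g-1}b_l4^l:b\in\{0,1\}^g\}$. We claim that

$$
\text{equality holds in (12)}\iff(x\bmod p)\in\mathcal D.\tag{13}
$$

Suppose that equality holds, and take an exact cover. Conservation at $Z_0,\dots,Z_{n-1}$ shows that all second break patterns have a common multiplicity $z$. Thus $z$ units enter $C_i$. Nodes $F_i$ and $G_i$ have no outgoing arcs, and one of them has supply zero. Therefore $C_i\to F_i$ carries $\nu_iz$, and $B_i\to F_i$ carries $\nu_i(U-z)$.

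Let $y_i$ be the multiplicity of the first break pattern in stage $i$, and let $\epsilon_i\in\{0,e_i\}$ be the flow on $E_i\to B_i$. Conservation at $B_i$ puts $y_i+\epsilon_i+\nu_iz$ on $B_i\to Y_{i+1}$. With $y_n=x$, conservation at $Y_0,\dots,Y_n$ gives

$$
y_0=0,\qquad y_{i+1}=2y_i+\nu_iz+\epsilon_i.\tag{14}
$$

Hence $x=pz+\sum_i2^{2g-i}\epsilon_i$. The last sum belongs to $\mathcal D$ and is less than $p$.

Conversely, suppose that $x=pz+a$ with $a\in\mathcal D$. Read the $\epsilon_i$ from $a$, and define the $y_i$ by (14). Then $0\le z\le U$ and $0\le y_i\le U$. Use the flows just described. In addition, put $e_i-\epsilon_i$ on $E_i\to A_i$, $(1-\nu_i)z$ on $C_i\to G_i$, and $(1-\nu_i)(U-z)$ on $A_i\to G_i$. Put $z$ on $A_0\to Z_0$ and $x$ on $C_n\to Z_n$.

Conservation now determines the flows on the path $A_0\to\dots\to A_n\to Z_n$. Each stage withdraws at most $3U$ from this path, and $A_0\to Z_0$ withdraws at most $U$. These flows are therefore nonnegative, which proves (13).

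*Step 4: Midpoints.* Use one scenario for each prime $p_s$. For every $a\in\mathcal D^S$, choose an even $x^a\in[0,U]$ with $x^a\equiv a_s\pmod{p_s}$ for all $s$. At each of these $2^{gS}$ points, (12) is tight in every scenario.

Suppose that (12) is tight in scenario $s$ at $(x^a+x^b)/2$. By (13), $a_s+b_s\equiv2c\pmod{p_s}$ for some $c\in\mathcal D$. Both sides lie in $[0,p_s)$, so they are equal. No carries occur in base 4, and hence $a_s=b_s=c$. This is the digit argument of Erdős and Turán (1936).

For $a\ne b$, inequality (12) is thus strict at the midpoint in some scenario. Its right side is affine in $\chi$, so the gap is positive. Proposition 1 gives $k\ge gS$. $\square$

There are only $O(T)$ patterns of span at most 12, so the direct formulation always has $O(ST)$ integer variables. Theorem 4, padded with idle periods for other values of $T$, shows that this order is optimal in the range stated in Table 1.

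## 6. Concluding Remarks

The consecutive ones assumption of Kim and Mehrotra (2015) can fail in two ways, with very different consequences. For cyclic shifts of one length, a polynomial number of integer variables serves any number of scenarios, and encoding the residues of the staffing levels is asymptotically optimal. With a one-period break, the required number can keep growing linearly in $S$ through exponentially many scenarios.

Our lower bounds are worst-case statements about formulations that are correct throughout a box of staffing vectors, as the formulation of Kim and Mehrotra is. First-stage rules that restrict $\chi$ may lower the count. Small staffing levels also lower it. Every function on $\mathcal B_U$ has an exact formulation with $T\lceil\log_2(U+1)\rceil$ binary variables, obtained by appending the binary digits of $\chi$ to its graph and taking the convex hull. Levels exponential in $L$ are therefore necessary for Corollary 1, and levels exponential in $S$ are necessary for Theorem 4. The formulation in Theorem 1(b) is polynomial but large, and we have not tested it computationally.

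We leave open the case of cyclic shifts of several lengths. When one shift lies strictly inside another, the difference form in Theorem 1 is generally unavailable. We do not know whether a number of integer variables that is polynomial in $T$ and independent of $S$ suffices there.

## References

Bader, J., R. Hildebrand, R. Weismantel, R. Zenklusen. 2018. Mixed integer reformulations of integer programs and the affine TU-dimension of a matrix. *Mathematical Programming* **169** 565–584.

Bansal, M., K.-L. Huang, S. Mehrotra. 2018. Tight second stage formulations in two-stage stochastic mixed integer programs. *SIAM Journal on Optimization* **28**(1) 788–819.

Bartholdi, J. J., J. B. Orlin, H. D. Ratliff. 1980. Cyclic scheduling via integer programs with circular ones. *Operations Research* **28**(5) 1074–1085.

Cevallos, A., S. Weltge, R. Zenklusen. 2018. Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA*. arXiv:1712.02176.

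Cslovjecsek, J., M. Koutecký, A. Lassota, M. Pilipczuk, A. Polak. 2024. Parameterized algorithms for block-structured integer programs with large entries. *Proceedings of SODA*. 740–751.

Eisenbrand, F., G. Oriolo, G. Stauffer, P. Ventura. 2008. The stable set polytope of quasi-line graphs. *Combinatorica* **28**(1) 45–67.

Eisenbrand, F., T. Rothvoss. 2025. A parameterized linear formulation of the integer hull. arXiv:2501.02347.

Erdős, P., P. Turán. 1936. On some sequences of integers. *Journal of the London Mathematical Society* **11** 261–264.

Gijswijt, D. 2005. Integer decomposition for polyhedra defined by nearly totally unimodular matrices. *SIAM Journal on Discrete Mathematics* **19**(3) 798–806.

Hildebrand, R., R. Weismantel, R. Zenklusen. 2017. Extension complexity lower bounds for mixed-integer extended formulations. *Proceedings of SODA*. arXiv:1611.00707.

Hochbaum, D. S., A. Levin. 2006. Cyclical scheduling and multi-shift scheduling: Complexity and approximation algorithms. *Discrete Optimization* **3**(4) 327–340.

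Jansen, K., K.-M. Klein, A. Lassota. 2023. The double exponential runtime is tight for 2-stage stochastic ILPs. *Mathematical Programming* **197**(2) 1145–1172.

Kim, K., S. Mehrotra. 2015. A two-stage stochastic integer programming approach to integrated staffing and scheduling with application to nurse management. *Operations Research* **63**(6) 1431–1451.

Knop, D., M. Pilipczuk, M. Wrochna. 2020. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Transactions on Computation Theory* **12**(3).

Ligthart, K. 2026. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.

Lindström, B. 1965. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin* **8**(4) 477–490.

Lubin, M., J. P. Vielma, I. Zadik. 2022. Mixed-integer convex representability. *Mathematics of Operations Research* **47**(1) 720–749.

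Martin, R. K. 1991. Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters* **10**(3) 119–128.

Miller, A. J., L. A. Wolsey. 2003. Tight formulations for some simple mixed integer programs and convex objective integer programs. *Mathematical Programming* **98** 73–88.

Sahni, S. 1974. Computationally related problems. *SIAM Journal on Computing* **3**(4) 262–279.
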